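# The Price of a Fake Click in Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A click-fraud bot can add clicks to a ranked list but cannot erase those of real users. In ordinary bandits each added click costs the learner constant regret. In the cascade model it also hides the feedback below it. We ask how much regret one such click can cause when $K$ of $L\ge 2K$ items are shown. Up to logarithmic factors, the answer is $\min\{K,\sqrt L\}$. We give an efficient algorithm with logarithmic regret plus $O(\min\{K,\sqrt L\}\,C)$, where the number $C$ of fake clicks is unknown. We prove a nearly matching lower bound that holds even when $C$ is known. For $L\ge K^3$, horizon $T\ge L^2$ and $C\ge T^{4/5}$, we determine the minimax regret up to constants: it is $\Theta(\min\{T,(1+K\log L/\log T)C\})$.

## 1 Introduction

An online ranking system improves its lists by watching where users click. In the cascade model (Craswell et al., 2008), a user reads downward and stops at the first attractive item. Cascading bandits (Kveton et al., 2015; Combes et al., 2015) are the associated learning problem: show $K$ of $L$ items in each of $T$ rounds, and collect nearly as many clicks as the best list.

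Xie et al. (2025) introduced cascading bandits with adversarial corruptions (CBAC), motivated by click fraud. Their attacker sees both the list and the user's response, and then rewrites the feedback in at most $C$ rounds. They obtain bounds linear in $C$ and compare them with the lower bound $\Omega(C)$ for multi-armed bandits. This leaves the coefficient of $C$ undetermined.

We study that coefficient for an attacker who only *adds* clicks. For $K=1$ it is a constant, because added clicks leave upper confidence bounds valid (Feng et al., 2020). For longer lists this argument fails. The attacker can wait until a good item is about to be clicked and then click above it. The learner records the item's failures and misses its successes. Only the first position is safe from this, and it yields only one observation per round.

Our results, for $L\ge2K$ and with $\Delta_e$ the attraction gap of item $e$, are as follows.

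- **Upper bound.** The algorithm *CascadeAudit* does not know $C$, takes $O(L)$ time per round, and has regret
$$O\Big(\sum_{e>K}\frac{\log(LT)}{\Delta_e}+\min\{K,\sqrt L\}\,C\Big).$$
- **Lower bound.** If $T\ge2KC$, every algorithm can be made to suffer regret $\Omega(\min\{K/\ell,\sqrt{L/\ell}\}\,C)$, where $\ell=\log(4KC)$.
- **Exact rate for large catalogs.** Some logarithmic loss in the lower bound is unavoidable. For $L\ge K^3$, $T\ge L^2$ and $C\ge T^{4/5}$, the price of a fake click is $\Theta(1+K\log L/\log T)$ until the regret becomes linear. A second algorithm, *CascadeBlock*, attains it.

So the price grows with the length of the list, but only up to length about $\sqrt L$.

## 2 Related Works

### 2.1 Cascading Bandits

Without corruption, Kveton et al. (2015) prove regret $O(\sum_{e>K}\log T/\Delta_e)$ by pairing displayed suboptimal items with missing optimal ones. Combes et al. (2015) use a designated position for exploration. Vial et al. (2022) show that variance-aware confidence bounds give gap-free regret $\tilde O(\sqrt{LT})$. We use all three ideas. Kaluguri and Karamchandani (2026) study cascades with random observation errors.

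### 2.2 Bandits Robust to Adversarial Corruptions

Lykouris et al. (2018) randomize between fast and robust learners. Gupta et al. (2019) base estimates on the latest of a sequence of growing epochs, a device we borrow. In both works the attacker moves before seeing the action. Wang et al. (2025) treat multi-armed bandits with an attacker who sees it.

For ranking, Golrezaei et al. (2021) defend against fake users, and Zuo et al. (2023) construct attacks. In our notation, the coefficient of $C$ in Xie et al. (2025) is $KL\log^2(LT)\sum_{e>K}1/\Delta_e$. Ghaffari et al. (2025) state the bound $O(LC+L\log T/\Delta_{\min})$, and sketch a second bound $O(KC+K^2L\log^2T/\Delta_{\min})$. These two papers allow arbitrary edits, which we discuss in Section 5.4.

The closest attack models are those of Feng et al. (2020) and Dong et al. (2022), who study inflated rewards in multi-armed bandits and semi-bandits. There, inflating one item never hides an observation of another.

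Our lower bound hides a random set that has a small intersection with every query. This idea comes from oracle lower bounds for submodular functions (Goemans et al., 2009; Svitkina and Fleischer, 2011). We show how to realize it with few added clicks.

## 3 Problem Setup

The items are $E=\{1,\dots,L\}$, and $1\le K<L$. Item $a$ has an unknown attraction probability $w(a)$. For the analysis we label the items so that $w(1)\ge\dots\ge w(L)$. Each round $t$ follows the CBAC protocol, restricted to added clicks.

- The agent shows an ordered list $A_t=(a_{t,1},\dots,a_{t,K})$ of distinct items.
- Independent bits $R_t(a)\sim\mathrm{Bernoulli}(w(a))$ are drawn. The true click $Y_t$ is the first position whose bit is one, or $\infty$ if there is none.
- The attacker sees the past, $A_t$ and $R_t$, and may turn zeros into ones. Equivalently, it chooses a reported click $\tilde Y_t\le Y_t$.
- The agent observes $\tilde Y_t$.

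A round is *attacked* if $\tilde Y_t<Y_t$. At most $C$ rounds are attacked, where $C$ is an integer. With $A^*=\{1,\dots,K\}$, define
$$g(S)=\prod_{a\in S}(1-w(a)),\qquad r(A)=g(A)-g(A^*),\qquad R(T)=\mathbb E\sum_{t=1}^Tr(A_t).$$
Thus the regret $R(T)$ is the expected number of real clicks lost. Put
$$\Delta_a=w(K)-w(a)\ \text{ for }a>K,\qquad \Delta_a=\max\{w(a),1/K\}\ \text{ for }a\le K.$$
Logarithms are natural, $1/0=\infty$, and implied constants are absolute unless subscripted.

## 4 Algorithms

### 4.1 The Batch Index

Both algorithms record *streams* of bits. A stream is cut into consecutive batches of sizes $1,2,4,\dots$. If its latest complete batch has size $s$ and mean $\bar x$, its *index* is
$$\min\big\{1,\ \bar x+\sqrt{2\bar x\iota/s}+3\iota/s\big\}.$$
An empty stream has index $1$. Here $\iota=\log(2MLT^3)$, where $M$ is the number of streams. We will repeatedly use the fact that a batch of size $s$ determines the index for the collection of at most $2s$ further bits.

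### 4.2 The *CascadeAudit* Algorithm

Each item has two streams. Its *top stream*, with index $U(a)$, records its feedback in the first position. Its *full stream*, with index $V(a)$, records all its feedback. The attacker can inflate both indices but can depress only $V$.

**Algorithm 1 (CascadeAudit).** Let $m=\lceil\sqrt L\rceil$. In each round:

1. Let $u$ be the $K$-th largest value of $U$. If $K\le m$ or $u\ge1/m$, set $H=E$ (a *full audit*). Otherwise draw a uniformly random $m$-subset $H\subseteq E$ (a *partial audit*).
2. Give item $a$ the score $U(a)$ if $a\in H$, and $\min\{U(a),V(a)\}$ otherwise.
3. Let $A$ consist of the $K$ items with the highest scores, breaking ties by a fixed order. Shuffle $A$ uniformly.
4. With probability $1/2$, move a uniformly random member of $A\cap H$, if there is one, to the front.
5. Show the list. Append $\mathbb I\{\tilde Y_t=1\}$ to the top stream of $a_{t,1}$. For each $j\le\min\{\tilde Y_t,K\}$, append $\mathbb I\{\tilde Y_t=j\}$ to the full stream of $a_{t,j}$.

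The audit size balances two attacks. A good item with depressed $V$ is audited about once in $L/m$ rounds, and the attacker must then pay to keep it depressed. A displayed, audited item with inflated $U$ comes first with probability at least $1/(2m)$, and the attacker must then pay to keep it inflated. The two prices, $L/m$ and $m$, meet at $\sqrt L$.

### 4.3 The *CascadeBlock* Algorithm

An added click can move a click upward, but never out of a prefix of the list. Given enough time, the agent can therefore test whole blocks of items at the top. Fix $d\in\{1,\dots,K\}$ and keep one stream, with index $U(S)$, for each nonempty set $S$ of at most $d$ items. There are at most $L^d$ such sets.

**Algorithm 2 (CascadeBlock).** Let $B=\lceil K/d\rceil$. In each round:

1. Choose disjoint nonempty blocks $S_1,\dots,S_B$, each of size at most $d$ and of total size $K$, that minimize $\prod_j(1-U(S_j))$.
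2. Show their union, with a uniformly random one of these blocks, $S$, at the top.
3. Append $\mathbb I\{\tilde Y_t\le|S|\}$ to the stream of $S$.

We make no efficiency claim for this algorithm.

## 5 Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Regret Analysis of CascadeAudit

Each stream has a *true sequence*: the bits it would receive from the same lists if $\tilde Y_t$ were replaced by $Y_t$. Their mean $w$ is $w(a)$ for an item and $1-g(S)$ for a block. The recorded stream is obtained from the true sequence by turning some zeros into ones and omitting some bits. Only full streams have omissions.

For a stream whose latest complete batch has size $s$, define the *width*, *excess* and *deficit*
$$\alpha=5\sqrt{w\iota/s}+10\iota/s,\qquad \beta=(\text{index}-w-\alpha)_+,\qquad \eta=(w-\text{index})_+.$$
For an empty stream set $\alpha=1$ and $\beta=\eta=0$. The first lemma bounds the damage done to one batch.

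**Lemma 1.** *There is an event $\mathcal G$ of probability at least $1-1/(LT)$ on which the following holds for every complete batch. Suppose it has size $s$ and contains $f$ fake ones. Suppose $z$ true bits were omitted between its first and last bits, and $h$ of these were ones. Then*
$$\eta\le 2h/s,\qquad \beta\le(2f+4zw)/s.$$

The next lemma splits the regret of a list into statistical error, inflation of displayed items, and suppression of missing items. Define
$$\gamma(A)=\max_{e\in A}g(A\setminus\{e\}),\qquad \nu_a=\max\{w(a),w(K),1/K\},$$
$$\phi_a(x)=\min\{1,x/\nu_a\}\,\mathbb I\{x\ge\Delta_a/6\}.$$

**Lemma 2.** *Let $|A|=K$ and $\tau>0$. Suppose $x_a,y_a\ge0$ and $\tau-w(a)\le x_a+y_a$ for all $a\in A$. Then, with $\kappa=\gamma(A)$,*
$$r(A)\le\frac{18}K\sum_{a\in A}\phi_a(x_a)+3\kappa\sum_{a\in A}y_a+3\gamma(A)\min\Big\{1,\sum_{i\notin A}(w(i)-\tau)_+\Big\}.$$
*If $\tau\ge w(K)$, the same holds with $\kappa=\min\{\gamma(A),4/(K\tau)\}$.*

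In CascadeAudit we take $\tau$ to be the smallest score in $A$. Let $O_t(a)$ indicate that $a$ is shown at a position $j\le Y_t$, and let $\mathbb E_t$ denote expectation given all earlier rounds. The third lemma shows that suppressed items are examined often enough.

**Lemma 3.** *In a partial audit:*

*(i) $\mathbb E_t[O_t(a)\mid H]\ge\gamma(A)/4$ for every $a\in A$;*

*(ii) $\mathbb E_t[\gamma(A)\,\mathbb I\{U(i)>\tau\}]\le6m\,\mathbb E_t[O_t(i)\,\mathbb I\{i\in H\}]$ for every $i\in E$.*

**Theorem 4.** *For every instance and every attacker with budget $C$, CascadeAudit satisfies*
$$R(T)=O\left(\min\Big\{\sum_{a=1}^L\frac{\log(LT)}{\Delta_a},\ \sqrt{KLT\log(LT)}\Big\}+\min\Big\{K,\sqrt L,\frac1{w(K)}\Big\}\,C\right).$$
*If $L\ge2K$, the sum may be restricted to $a>K$.*

### 5.2 Regret Analysis of CascadeBlock

**Theorem 5.** *For every instance and every attacker with budget $C$, CascadeBlock satisfies*
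$$R(T)=O\Big(\lceil K/d\rceil\big(\sqrt{L^dT\log(L^dT)}+C\big)\Big).$$

### 5.3 Lower Bounds

Let $\mathcal W$ be the family of instances in which $K$ items have attraction probability $1/(2K)$ and the others have zero. Without attacks these instances are easy: Theorem 4 gives regret $O(KL\log(LT))$. Let $\underline R$ be the minimax regret over $\mathcal W$ and all attackers with budget $C$, for agents that know $\mathcal W$, $C$ and $T$.

**Lemma 6.** *Let $L\ge2K$ and $C\ge1$. Then $\underline R\ge\min\{C,T\}/8$. Moreover, suppose that integers $1\le k\le K$ and $1\le T_0\le T$ and a real $\lambda\ge2$ satisfy*
$$\frac k\lambda\log\frac L{6\lambda k}\ge\log(2T_0).\tag{1}$$
*Then $\underline R\ge\frac1{16}\min\{\lambda C,\ kT_0/(2K)\}$.*

The attack moves all clicks on unidentified good items to the first unidentified item in the list. It also adds a few clicks there, so that the number of good items shown is concealed too. The agent learns nothing and rarely shows good items, which keeps the attack cheap.

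**Theorem 7.** *Let $L\ge2K$, $C\ge1$, $T\ge2KC$ and $\ell=\log(4KC)$. Then*
$$\underline R=\Omega\Big(\big(1+\min\{K/\ell,\sqrt{L/\ell}\}\big)\,C\Big).$$
*If also $L\ge K^3$, then $\underline R=\Omega(KC\min\{1,(\log L)/\ell\})$.*

**Theorem 8.** *Let $L\ge K^3$, $T\ge L^2$ and $C\ge T^{4/5}$. The minimax regret over all instances and all attackers with budget $C$ is*
$$\Theta\left(\min\Big\{T,\ \Big(1+\frac{K\log L}{\log T}\Big)C\Big\}\right).$$
*The lower bound holds for known $C$, and the upper bound is attained without knowing $C$.*

### 5.4 Discussions

- **Tightness of the coefficient.** Let $L\ge2K$ and fix $c\ge1$. Suppose an algorithm guarantees $R(T)\le L^cT^{1-1/c}+\Lambda C$, with $\Lambda$ depending only on $K$ and $L$. Take $T=2KC$ with $C$ a sufficiently large power of $L$, so that the first term is negligible next to $C$. Theorem 7 gives $\Lambda=\Omega_c(\min\{K/\log L,\sqrt{L/\log L}\})$, and $\Lambda=\Omega_c(K)$ if $L\ge K^3$. Among such guarantees, the coefficient $\min\{K,\sqrt L\}$ is thus optimal within $O_c(\log L)$, and within a constant when $L\ge K^3$.

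- **Deleted clicks.** No bound like Theorem 4 is possible if the attacker may also delete clicks. This is a known obstruction (He et al., 2022; Wang et al., 2025). Take $K=1$ and two items. An agent with regret $\rho$ on the clean instance $(1/2,0)$ shows the second item at most $4\rho$ times with probability at least $1/2$. On the instance $(1/2,1)$, deleting that item's first $\lfloor4\rho\rfloor$ clicks then forces regret at least $(T-4\rho)/4$. The guarantees for unknown $C$ stated by Xie et al. (2025) and Ghaffari et al. (2025) therefore need some restriction on the attacker. Ours restricts the edits and leaves the attacker's information intact.

## 6 Conclusion

In the CBAC protocol, one added click costs $\min\{K,\sqrt L\}$ real clicks in the worst case, up to logarithmic factors. A random audit of about $\sqrt L$ items per round attains this price without knowing the budget, and retains the classical logarithmic regret bound. For large catalogs and budgets we also determined how the price falls with the horizon.

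These results are theoretical, and we report no experiments. We have not determined the exact logarithmic factors when $L<K^3$, or whether the factor $\sqrt K$ in the gap-free term of Theorem 4 is necessary.

## Appendix

### A Proof of Lemma 1

Reveal the bits of each round in list order. Whether a bit enters a true sequence is then decided before that bit is drawn. So each true sequence is an initial segment of an i.i.d. Bernoulli$(w)$ sequence.

Let $\mathcal G$ be the event that, in each of these $M$ i.i.d. sequences, every window of $n$ consecutive bits among the first $T$ has its sum in
$$\big[nw-\sqrt{2nw\iota},\ nw+\sqrt{2nw\iota}+\iota\big].$$
The Chernoff and Bernstein inequalities give $\mathbb P(\mathcal G^c)\le2MT^2e^{-\iota}=1/(LT)$.

The batch spans a true window of length $s+z$. If this window has sum $X$, then $s\bar x=X-h+f$. Write $\epsilon=\iota/s$.

*Deficit.* The first $s$ bits of the window give $y:=\bar x+h/s\ge w-\sqrt{2w\epsilon}$. Solving this quadratic inequality in $\sqrt w$ gives $w\le y+\sqrt{2y\epsilon}+2\epsilon$. Since $\sqrt{2y\epsilon}\le\sqrt{2\bar x\epsilon}+h/s+\epsilon/2$, we obtain
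$$w\le\bar x+\sqrt{2\bar x\epsilon}+3\epsilon+2h/s.$$
As $w\le1$, this proves $\eta\le2h/s$.

*Excess.* Split the window into pieces of lengths $s$ and $z$, and use $\sqrt{2zw\iota}\le zw+\iota/2$. This gives $\bar x\le w+D$, where
$$D=\sqrt{2w\epsilon}+3\epsilon+(f+2zw)/s.$$
Hence $\sqrt{2\bar x\epsilon}\le\sqrt{2w\epsilon}+D+\epsilon/2$, and the index is at most
$$w+2D+\sqrt{2w\epsilon}+3.5\epsilon\le w+\alpha+(2f+4zw)/s.\qquad\blacksquare$$

### B Proof of Lemma 2

Write $\gamma=\gamma(A)$. Choose a bijection $e\mapsto i_e$ from $A\setminus A^*$ to $A^*\setminus A$, and let $\delta_e=w(i_e)-w(e)\ge\Delta_e\ge0$. Replace the items $e$ by $i_e$ one at a time. No replacement increases a factor of $g$, so each lowers $g$ by at most $\gamma\delta_e$. Also $r(A)\le g(A)\le\gamma$. Thus
$$r(A)\le\gamma\min\Big\{1,\sum_e\delta_e\Big\}.$$

Call $e$ *open* if $w(i_e)-\tau<\delta_e/3$ and $y_e<\delta_e/3$. Let $X$ be the sum of $\delta_e$ over open $e$. Then
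$$r(A)\le\gamma X+3\gamma\sum_{a\in A}y_a+3\gamma\min\Big\{1,\sum_{i\notin A}(w(i)-\tau)_+\Big\}.\tag{2}$$
An open $e$ has $\tau-w(e)>2\delta_e/3$, and so $x_e\ge\delta_e/3\ge\Delta_e/3$. It also has $\tau>\frac23w(i_e)$, so both $\delta_e$ and $w(K)$ are at most $\frac32\tau$.

If $w(K)>\frac32\tau$, then $X=0$ and (2) proves the lemma. Assume now that $w(K)\le\frac32\tau$. We prove the bound with the smaller value of $\kappa$. Let $\bar\tau=\max\{\tau,1/K\}$.

*Case 1: $\gamma\le4/(K\bar\tau)$.* Here the two values of $\kappa$ coincide. For open $e$ we have $\nu_e\le\frac32\bar\tau$, and therefore
$$\delta_e\le\min\{\tfrac32\bar\tau,3x_e\}\le\tfrac92\bar\tau\,\phi_e(x_e).$$
So $\gamma X\le\frac{18}K\sum_{a\in A}\phi_a(x_a)$, and (2) gives the claim.

*Case 2: $\gamma>4/(K\bar\tau)$.* Since $\gamma\le1$, we have $\bar\tau=\tau>1/K$, and $\kappa=4/(K\tau)$. Let $W=\sum_{a\in A}w(a)$. From $\gamma\le\exp(1-W)\le1/W$ we get $W<K\tau/4$. So at least $K/2$ items of $A$ have $w(a)<\tau/2$.

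Each such item has $\Delta_a\le\nu_a\le\frac32\tau$, and either $x_a\ge\tau/4$ or $y_a\ge\tau/4$. In both cases $6\phi_a(x_a)+4y_a/\tau\ge1$. Summing gives
$$r(A)\le1\le\frac{12}K\sum_{a\in A}\phi_a(x_a)+2\kappa\sum_{a\in A}y_a.\qquad\blacksquare$$

### C Proof of Lemma 3

Let $e^*$ be a most attractive item of $A$, so that $\gamma(A)=g(A\setminus\{e^*\})$. An item preceded only by members of $A\setminus\{e^*\}$ is examined with probability at least $\gamma(A)$.

(i) With probability $1/2$, step 4 is skipped and the order is uniform. In that case $e^*$ does not precede $a$ with probability at least $1/2$.

(ii) If $i\in H$, set $H'=H$. Otherwise form $H'$ by replacing a uniformly random $j\in H$ with $i$. Then $H'$ has the law of $H$ conditioned on $i\in H$. Let $A$ and $\tau$ correspond to $H$, and let $A'$ be the set selected under $H'$. In passing to $H'$, only the score of $i$ can rise and only that of $j$ can fall.

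Suppose $U(i)>\tau$. Under $H'$, at most $K-1$ items other than $i$ score above $\tau$, so $i\in A'$. Every item outside $A\cup\{i\}$ still ranks below a common set of at least $K-1$ members of $A$. So $A'$ contains at most one such item.

When $H'$ is used, with probability at least $\frac12\cdot\frac13$ step 4 is skipped and neither that item nor $e^*$ precedes $i$. Thus $i$ is examined with probability at least $\gamma(A)/6$. Averaging over $H$ and $H'$ gives
$$\mathbb E_t[O_t(i)\mid i\in H]\ge\tfrac16\,\mathbb E_t[\gamma(A)\,\mathbb I\{U(i)>\tau\}].$$
Finally, $i\in H$ has probability $m/L\ge1/m$. $\blacksquare$

### D Proof of Theorem 4

Let $\lambda=\min\{K,m,1/w(K)\}$. Superscripts $U$ and $V$ refer to the top and full streams at the start of the current round. Put
$$\psi_t(a)=\phi_a(\alpha_t^U(a))+\phi_a(\alpha_t^V(a)).$$
Call a round *valid* if $U(a)\ge w(a)$ for all $a$. Validity is determined by the past. Top streams have no omissions, so on $\mathcal G$ every round is valid by Lemma 1.

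Given $H$, each member of $A$ comes first with probability at least $1/(2K)$. In a partial audit, each member of $A\cap H$ comes first with probability at least $1/(2m)$.

**Step 1: valid full audits.** Here $\tau=u\ge w(K)$, and $w(i)\le U(i)\le\tau$ for $i\notin A$. Apply Lemma 2 with $(x_a,y_a)=(\alpha_t^U(a),\beta_t^U(a))$. Its last term vanishes. The condition for a full audit gives $K\kappa\le4\min\{K,1/\tau\}\le4\lambda$. Hence
$$\mathbb E_t\,r(A_t)\le\mathbb E_t\big[36\psi_t(a_{t,1})+24\lambda\beta^U_t(a_{t,1})\big].\tag{3}$$

**Step 2: valid partial audits.** Here $K>m$ and $w(K)\le u<1/m$, so $\lambda=m$. Also $\tau\le u<1/m$. Let $D=\{i:\eta_t^V(i)>1/m\}$, and define
$$\beta'_t(a)=\min\{\beta_t^V(a),1/m\}\,\mathbb I\{w(a)\le1/m\},$$
$$\eta'_t(i)=\begin{cases}\eta_t^V(i),&i\notin D,\\ \eta_t^V(i)\big/\max\{1,\sum_{j\in D}\eta_t^V(j)\},&i\in D.\end{cases}$$
These truncated errors are determined by the past. Since $K\le m^2$ and $|H|=m$,
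$$\sum_{a\in A}\beta'_t(a)\le m,\qquad\sum_{i\in H}\eta'_t(i)\le2.\tag{4}$$

Apply Lemma 2 with $(x_a,y_a)=(\alpha_t^U(a),\beta_t^U(a))$ on $A\cap H$, and with $(x_a,y_a)=(\alpha_t^V(a),\beta_t'(a))$ on $A\setminus H$. The second choice is allowed because $\tau\le\min\{V(a),1/m\}$ for $a\in A\setminus H$.

For $i\notin A$ we have $\tau\ge\min\{U(i),V(i)\}\ge w(i)-\eta_t^V(i)$. Therefore
$$(w(i)-\tau)_+\le\eta_t^V(i)\,\mathbb I\{U(i)>\tau\}.$$
Every $i\in D$ satisfies $U(i)\ge w(i)>1/m>\tau$. It follows that
$$\min\Big\{1,\sum_{i\notin A}(w(i)-\tau)_+\Big\}\le\sum_{i\in E}\eta'_t(i)\,\mathbb I\{U(i)>\tau\}.$$
Lemmas 2 and 3 now give
$$\mathbb E_t\,r(A_t)\le\mathbb E_t\Big[36\psi_t(a_{t,1})+6\lambda\beta_t^U(a_{t,1})+12\sum_aO_t(a)\beta_t'(a)+18\lambda\sum_{i\in H}O_t(i)\eta_t'(i)\Big].\tag{5}$$

The bracketed expressions in (3) and (5) are always $O(L)$. So invalid rounds and the event $\mathcal G^c$ contribute $O(1)$ in total. It remains to bound the sums of these expressions on each sample path in $\mathcal G$.

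**Step 3: corruption terms.** An attacked round creates at most one fake one among the top streams. Among the full streams it creates one fake one and omits at most $K$ bits, of which at most one is a one. Summing over all batches, the top streams have $\sum f\le C$, and the full streams have
$$\sum f\le C,\qquad\sum h\le C,\qquad\sum z\le KC.$$
A batch of size $s$ is in force for at most $2s$ recorded bits. Lemma 1 therefore gives $\sum_t\beta_t^U(a_{t,1})\le4C$.

For the last two terms of (5), split the pairs $(t,a)$ with $O_t(a)=1$ according to whether the bit is recorded or omitted.

- For $\beta'$, only items with $w(a)\le1/m$ matter. Recorded bits contribute at most $\sum(4f+8z/m)\le4C+8mC$. Omissions occur only in attacked rounds, so they contribute at most $mC$ by (4).
- For $\eta'$, recorded bits contribute at most $\sum4h\le4C$. Omitted bits of items in $H$ contribute at most $2C$ by (4).

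These two terms occur only when $\lambda=m$. So all corruption terms together are $O(\lambda C)$.

**Step 4: statistical terms.** Fix an item $a$ and either of its streams. Every round with $a_{t,1}=a$ adds a bit to this stream. Since $w(a)\le\nu_a$, a batch of size $s$ has
$$\min\{1,\alpha/\nu_a\}\le15\sqrt{\iota/(s\nu_a)}.\tag{6}$$
If $\phi_a(\alpha)>0$, the left side is at least $\Delta_a/(6\nu_a)$, which forces $s\le90^2\iota\nu_a/\Delta_a^2$. Summing over such powers of two, the stream contributes at most
$$1+\sum_s30\sqrt{s\iota/\nu_a}=O(\iota/\Delta_a)$$
to $\sum_t\psi_t(a_{t,1})$.

For the gap-free bound, consider the $n$-th round with $a_{t,1}=a$. Unless the stream is empty, its current batch has size $s\ge n/4$. As $\nu_a\ge1/K$, (6) gives $\phi_a(\alpha)\le30\sqrt{K\iota/n}$. This also holds for an empty stream, where $n=1$. Summing over $n$ and $a$ and applying Cauchy–Schwarz gives $O(\sqrt{KLT\iota})$.

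Since $\iota=O(\log(LT))$, the bound follows. If $L\ge2K$, then $\sum_{a\le K}1/\Delta_a\le K/w(K)\le\sum_{a>K}1/\Delta_a$, which proves the last claim. $\blacksquare$

### E Proof of Theorem 5

Write $w(S)=1-g(S)$. Call a round valid if $U(S)\ge w(S)$ for all blocks. Block streams have no omissions, so on $\mathcal G$ every round is valid.

In a valid round, comparison with a partition of $A^*$ gives $\prod_j(1-U(S_j))\le g(A^*)$. Hence
$$r(A_t)\le\prod_j(1-w(S_j))-\prod_j(1-U(S_j))\le\sum_j\big(U(S_j)-w(S_j)\big).$$
The right side is at most $B$ times the conditional expectation of $\min\{1,\alpha\}+\beta$ for the leading block.

On $\mathcal G$, the excesses of the leading blocks sum to at most $4C$, as in Step 3 above. The $n$-th time a block leads, it has $\min\{1,\alpha\}\le30\sqrt{\iota/n}$. By Cauchy–Schwarz these terms sum to $O(\sqrt{L^dT\iota})$. The event $\mathcal G^c$ contributes $O(1)$, and $\iota=O(\log(L^dT))$. $\blacksquare$

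### F Proof of Lemma 6

Let $p=1/(2K)$, and call items with attraction probability $p$ *good*. Since $(1-p)^K\ge1/2$, a list with $b$ items that are not good has
$$r(A)=(1-p)^{K-b}-(1-p)^K\ge bp/2.\tag{7}$$

*First bound.* Choose the $K$ good items uniformly. In the first $\min\{C,T\}$ rounds, the attacker gives every other item an independent Bernoulli$(p)$ bit. The lists in these rounds are then independent of the good set. So $\mathbb Eb=K(1-K/L)\ge K/2$, and each round costs at least $1/8$.

*Second bound.* Fix $K-k$ good items, called *anchors*. The other $n=L-K+k\ge L/2$ items are *candidates*. A uniformly random $k$-set $G$ of candidates is also good.

Every list contains some number $s\ge k$ of candidates. Let $N$ of them lie in $G$, and put $q=\lfloor s/\lambda\rfloor$. Call the list *covered* if $N\le q$. Since $\lambda\ge2$, (7) shows that a covered list has regret at least $sp/4$.

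**Reference run.** Run the agent for $T_0$ rounds on artificial cascade feedback. Anchors have attraction probability $p$, the first candidate in the list has $1-(1-p)^q$, and all other candidates have zero. This run is independent of $G$. Let $\sigma$ be the round of its $C$-th click on a candidate, or $T_0$ if there are fewer than $C$.

**Attack.** The attacker acts as long as three conditions hold: $t\le T_0$, all lists up to the current one are covered, and fewer than $C$ clicks on candidates have been reported. It computes the maximum $\xi$ of the $N$ bits of the displayed good candidates and $q-N$ fresh Bernoulli$(p)$ bits, with $\xi=0$ if $q=0$. It sets the bit of the first candidate to $\xi$.

This never lowers a bit. The variable $\xi$ is Bernoulli$(1-(1-p)^q)$ and independent of the anchors' bits. If $\xi=0$, no displayed candidate is attractive. So the reported click has exactly the reference law. Every attacked round reports a click on a candidate, so the budget is respected.

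Consequently the real and reference runs can be coupled so that their lists agree through round $\sigma$ whenever all reference lists are covered.

**Coverage.** Condition on the reference run, and fix one of its lists. Let $j=q+1$, so that $j>s/\lambda\ge k/\lambda$. Condition (1) implies $6\lambda k<L$, and
$$\mathbb P(N\ge j)\le\binom sj\Big(\frac kn\Big)^j\le\Big(\frac{\mathrm e\,sk}{jn}\Big)^j\le\Big(\frac{6\lambda k}L\Big)^{k/\lambda}\le\frac1{2T_0}.$$
So all reference lists are covered with conditional probability at least $1/2$. Averaged over $G$, the regret is therefore at least $Q/8$, where $Q=\mathbb E\sum_{t\le\sigma}s_tp$ is computed in the reference run.

**Counting.** Let $\pi$ be the probability that the reference run has at least $C$ clicks on candidates. Given the past and the list, round $t$ produces such a click with probability at most $q_tp\le s_tp/\lambda$. The event $\{t\le\sigma\}$ is determined by the past, so $Q\ge\lambda\pi C$. Since $s_t\ge k$, we also have $Q\ge(1-\pi)kpT_0$. Thus $Q\ge\frac12\min\{\lambda C,kpT_0\}$. $\blacksquare$

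### G Proofs of Theorems 7 and 8

For the first claim of Theorem 7, take
$$T_0=2KC,\qquad k=\min\{K,\lfloor\sqrt{L\ell/17}\rfloor\},\qquad\lambda=k/\ell.$$
Since $\ell>1$, we have $\min\{K/\ell,\sqrt{L/\ell}\}\le\sqrt{17}(\lambda+1)$. If $\lambda<2$, the bound $C/8$ suffices. Otherwise $L/(6\lambda k)\ge17/6>\mathrm e$, so (1) holds. Lemma 6 then gives $\underline R\ge\frac1{16}\min\{\lambda C,kC\}=\lambda C/16$.

Now let $L\ge K^3$, which together with $L>K$ implies $L\ge2K$. For any $T_0\le T$, take
$$k=K,\qquad\lambda=\frac K6\min\Big\{1,\frac{\log L}{\log(2T_0)}\Big\}.$$
Then $L/(6\lambda K)\ge L^{1/3}$ and $K/\lambda\ge6\log(2T_0)/\log L$, so (1) holds. Therefore
$$\underline R\ge\tfrac1{16}\min\{\lambda C,T_0/2\}.\tag{8}$$
When $\lambda<2$, (8) follows instead from the first bound of Lemma 6. Taking $T_0=2KC$ proves the second claim of Theorem 7. Taking $T_0=T$ and also using $\underline R\ge\min\{C,T\}/8$ proves the lower bound of Theorem 8.

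For the upper bound, run CascadeBlock with
$$d=\min\Big\{K,\Big\lfloor\frac{\log T}{2\log L}\Big\rfloor\Big\}\ge1.$$
This choice does not depend on $C$. It gives $\lceil K/d\rceil\le1+4K\log L/\log T$ and $L^d\le\sqrt T$. The square-root term in Theorem 5 is thus $O(T^{3/4}\sqrt{\log T})=O(C)$. Since always $R(T)\le T$, the theorem follows. $\blacksquare$
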